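# When a random perturbation makes the local solutions of a linear bilevel program global

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear bilevel program (LBP) with $n$ variables, $n_2$ of them controlled by the follower, and $m$ constraints, all at the lower level, is studied under random perturbations. Let $n\le m\le Kn$, and let arbitrary normalized data be perturbed by independent Gaussian noise of standard deviation $\varepsilon/\sqrt n$, where $\varepsilon\le1$. Put $\delta=\exp(-C_K/\varepsilon^4)$, with $C_K$ depending only on $K$. It is proved that, if $n_2\le\delta n$, then with probability at least $1-7e^{-\delta n}$ the perturbed program has at most one local solution, and any such solution is global. This holds for all follower objectives at once. Over the programs with $n\le m\le Kn$, $K\ge2$, and $n_2\le\sqrt n$, the least noise that gives such a guarantee has exact order $n^{-1/2}(\log n)^{-1/4}$. A second theorem treats a randomly rotated, possibly degenerate polytope with $\beta$ feasible bases and a Gaussian leader objective. There, $O(\log n\,\log(n\beta))$ leader variables suffice for each fixed follower objective.

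**Keywords:** Bilevel linear programming, local optimization, global optimality, smoothed analysis.

## 1 Introduction

The problem studied here is the optimistic linear bilevel program

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^Tx+c_2^Ty\\
& \text{s.t.} & y\in\arg\max_{y'}\{d^Ty' : A_1x+A_2y'\le a\},
\end{array}
$$

with $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ and $a\in\mathbb R^m$. Sign constraints, if any, are counted among the $m$ rows. We put $n=n_1+n_2$, $z=(x,y)$, $c=(c_1,c_2)$ and $A=[A_1\ A_2]$. The leader's relaxation is

$$\text{(LR)}\qquad \max\{c^Tz: Az\le a\}.$$

Solving LBP globally is strongly NP-hard [9]. It is polynomial for fixed $n_2$ [6], but W[P]-hard with $n_2$ as the parameter [3]. Asking only for a local solution helps little in the worst case, since it is NP-hard both to recognize one [16] and to find one [13]. An exception is $n_1=1$, where a local solution can be found in polynomial time [15].

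Campêlo and Scheimberg [4] gave a simplex method that moves through equilibrium points and, under primal nondegeneracy, stops at a local solution. They tested it on randomly generated problems. Their work leads to the question of what a local solution is worth on a typical instance, and in particular when it is global. For linear programming, typical behavior has been studied through rotation-invariant data [2] and through small Gaussian perturbations of arbitrary data [14]. We answer the question in a model of each kind.

The main result concerns the perturbation model of [14]. Start from any normalized LBP with $n\le m=O(n)$ and $n_2\le\sqrt n$. This class is NP-hard, because any instance can be padded with bounded leader variables. Add Gaussian noise of standard deviation $\sigma$ to every entry of $A$, $a$ and $c$. If $\sigma$ exceeds a large constant times

$$n^{-1/2}(\log n)^{-1/4},\tag{1}$$

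then with probability tending to one all non-global local solutions disappear (Corollary 7). If $\sigma$ is below a small constant times (1), they can survive (Proposition 10). At level (1) the noise added to a unit row has norm tending to zero. Theorem 6 gives the general trade-off between $m$, $n_2$ and $\sigma$, and it allows $n_2$ to be a small constant fraction of $n$. Under its hypotheses, when LR has an optimal solution, an exact global algorithm needs a bounded expected number of linear programs (Corollary 8).

The second result, Theorem 11, covers the opposite case of few leader variables. It applies to every polytope with few feasible bases, degenerate or not, after a random rotation and with a Gaussian $c$.

The closest earlier results that we know concern random projections of cones and polytopes [1, 8, 17]. They decide whether a given vertex survives a uniformly random projection, and so they bear on whether the optimum of LR is bilevel feasible. Feasibility of that vertex does not exclude local solutions among the other, exponentially many, vertices. Those results also do not apply to a slight perturbation of a worst-case instance. Our argument combines two known devices with the bilevel structure. One is Maurey's empirical method [12], in the form used in [11]. The other is sampling in proportion to the distance from the span of earlier samples [7].

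Section 2 reduces the question to a sign condition on a basis. Section 3 proves the two estimates that make this condition unlikely. Section 4 deals with perturbed programs and ends with the example showing that (1) is the right order. Section 5 deals with rotated programs, and Section 6 discusses the scope of the results.

## 2 Basic Results

### 2.1 Preliminaries

Let $A_{1j}$ and $A_{2j}$ be the $j$-th rows of $A_1$ and $A_2$. Following [4], we use the sets

$$Z=\{z:Az\le a\},\qquad S=\{u\ge0:A_2^Tu=d\},$$

$$S(z)=\{u\in S:u^T(a-Az)=0\},\qquad Z(u)=\{z\in Z:u^T(a-Az)=0\}.$$

By duality, $z\in Z$ is feasible for LBP exactly when $S(z)\ne\emptyset$. The feasible set is therefore the union of the faces $Z(u)$ over the vertices $u$ of $S$. A *local solution* is a local maximizer of $c^Tz$ on this set.

A *feasible basis* is a set $B$ of $n$ row indices such that $A_B$ is nonsingular and $z^B=A_B^{-1}a_B\in Z$. Its *multiplier* $\lambda=\lambda^B\in\mathbb R^m$ is the solution of $A^T\lambda=c$ supported on $B$. The columns $e_j$, $j\in B$, of $-A_B^{-1}$ are its *edge directions*, and $c^Te_j=-\lambda_j$.

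The data are called *regular* if $A$ has rank $n$, exactly $n$ constraints are active at each vertex of $Z$, and $\lambda_j^B\ne0$ for every feasible basis $B$ and every $j\in B$. For regular data, LR has at most one optimal solution. The property we want to establish is the following:

[$\mathcal U$] The local solutions of LBP are exactly the optimal solutions of LR.

Under [$\mathcal U$], every local solution is global.

Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\Phi$ is the standard normal distribution function. Given vectors $f_j$ and an index set $F$, we write $\langle f_F\rangle$ for the span of $\{f_j:j\in F\}$. We use three standard Gaussian bounds. If $g$ is standard Gaussian in $\mathbb R^p$ and $b\in\mathbb R^p$, then

$$\Pr(\|b+g\|^2\le p/4)\le e^{-0.3p},\qquad \Pr(\|g\|>\sqrt p+t)\le e^{-t^2/2}.\tag{2}$$

If $G$ is a $p\times q$ standard Gaussian matrix with $q\le p$, then [5, Theorem II.13] gives

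$$\Pr\big(\text{some singular value of } G \text{ differs from }\sqrt p\text{ by more than }\sqrt q+t\big)\le2e^{-t^2/2}.\tag{3}$$

### 2.2 Critical bases

The first lemma is essentially the necessary condition of [4, Corollary 19].

**Lemma 1** *Let the data be regular and let $\bar z$ be a local solution. Then $\bar z=z^B$ for a feasible basis $B$. If $\lambda^B_j<0$, then $u_j>0$ for all $u\in S(\bar z)$. In particular, $\lambda^B$ has at most $n_2$ negative entries.*

*Proof:* The smallest face of $Z$ containing $\bar z$ is feasible for LBP, so $c^Tz$ is constant on it. By regularity it is a vertex $z^B$. If $u\in S(\bar z)$, $j\in B$ and $u_j=0$, then the edge with direction $e_j$ lies in $Z(u)$. Hence $-\lambda_j=c^Te_j\le0$. The last claim follows because $S(\bar z)$ has an element with at most $n_2$ nonzero entries. ∎

**Definition 2** *A feasible basis $B$ with multiplier $\lambda$ is* **critical** *if $\lambda$ has at most $n_2$ negative entries and there is $v\in\mathbb R^{n_2}\setminus\{0\}$ with*

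$$\lambda_jA_{2j}v\ge0\quad\text{for all } j.\tag{4}$$

The definition does not involve $d$. The terms in (4) add up to $c_2^Tv$, so (4) says that no cancellation occurs in this sum.

**Lemma 3** *If the data are regular and no basis is critical, then* [$\mathcal U$] *holds for every $d$.*

*Proof:* Let $B$ be a feasible basis for which $J=\{j:\lambda_j<0\}$ has at most $n_2$ elements. As $B$ is not critical, the vectors $\lambda_jA_{2j}^T$, $j\in B$, lie in no closed half-space through the origin. Hence they positively span $\mathbb R^{n_2}$. So there is $u'$ supported on $B$ with

$$A_2^Tu'=d,\qquad u'_J\le0,\qquad u'_{B\setminus J}\ge0.$$

If $z^B$ solves LR, then $J=\emptyset$ and $u'\in S(z^B)$. Thus $z^B$ is a global solution of LBP.

Conversely, take a local solution. By Lemma 1 it equals $z^B$ for a basis as above, and any $u\in S(z^B)$ has $u_J>0$. Suppose that $J\neq\emptyset$, and move from $u$ towards $u'$ until a coordinate in $J$ first vanishes. The point reached belongs to $S(z^B)$, which contradicts Lemma 1. Hence $J=\emptyset$ and $z^B$ solves LR. ∎

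## 3 Sums without cancellation

We first show that a linear relation among vectors that are independent in small groups must be spread over many directions.

**Lemma 4** *Let $f_1,\dots,f_N$ be vectors, $s\ge1$ an integer, $\alpha>0$, and $Q$ a linear map such that*

$$\|Qw\|\ge\alpha\|w\|\quad\text{whenever } w\in\langle f_F\rangle,\ |F|\le3s.$$

*If $v=\sum_j\mu_jf_j$ and $Qv=0$, then for every $F$ with $|F|\le2s$,*

$$\sum_j|\mu_j|\operatorname{dist}(Qf_j,Q\langle f_F\rangle)\ge\alpha\sqrt s\,\|v\|.$$

*Proof:* Choose $r_j\in\mu_jf_j+\langle f_F\rangle$ minimizing $\delta_j=\|Qr_j\|$. The sum to be estimated is $D=\sum_j\delta_j$, and $v=w_0+\sum_jr_j$ with $w_0\in\langle f_F\rangle$. By hypothesis, $\delta_j=0$ implies $r_j=0$. If $D=0$, then $v=w_0$, and $Qv=0$ forces $v=0$.

Otherwise, let $\rho$ be the random vector equal to $Dr_j/\delta_j$ with probability $\delta_j/D$. Let $w$ be $w_0$ plus the average of $s$ independent copies of $\rho$. Then $\mathbb Ew=v$, and $w$ lies in the span of at most $3s$ of the $f_j$. Since $Qw$ has mean zero and $\|Q\rho\|=D$,

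$$\alpha^2\|v\|^2\le\alpha^2\,\mathbb E\|w\|^2\le\mathbb E\|Qw\|^2\le D^2/s.\qquad∎$$

Next we show that the terms of a spread Gaussian sum are very unlikely to be all nonnegative, unless the sum is large. The means are arbitrary and the terms may be strongly dependent.

**Lemma 5** *Let $g_1,\dots,g_N$ be vectors such that $\sum_j\operatorname{dist}(g_j,\langle g_F\rangle)\ge D>0$ whenever $|F|<s$. Let $h$ be a standard Gaussian vector and let $X_j=b_j+g_j^Th$, with $b_j\in\mathbb R$. Then, for $t\ge0$,*

$$\Pr\Big(X_j\ge0\text{ for all }j,\ \ \sum_jX_j\le tD\Big)\le2\exp\Big(-\frac s4\,\Phi(-4t-2)\Big).$$

*Proof:* Call the event $E$. Independently of $h$, draw indices $j_1,\dots,j_s$ in turn. At step $l$, choose $j$ with probability proportional to the distance from $g_j$ to the span of $g_{j_1},\dots,g_{j_{l-1}}$. Let $\delta_l>0$ be this distance for the chosen index, and put $\xi_l=X_{j_l}/\delta_l$.

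Fix $h\in E$. Every $\xi_l$ is nonnegative. Its expectation over the choice of $j_l$ is at most $\sum_jX_j/D\le t$. By Markov's inequality, $\sum_l\xi_l\le2ts$ with probability at least $1/2$. In that case at least $s/2$ of the $\xi_l$ are at most $4t$. Put $p=\Phi(-4t-2)$ and

$$\varphi(\xi)=\begin{cases}0,&\xi<0,\\ e^{p/2},&0\le\xi\le4t,\\ e^{-p/2},&\xi>4t.\end{cases}$$

We have shown that

$$\Pr(E)\le2\,\mathbb E\prod_{l=1}^s\varphi(\xi_l).\tag{5}$$

Now fix the indices and let $h$ vary. Gram–Schmidt orthogonalization gives $\xi_l=\theta_l+\eta_l$, where the $\eta_l$ are independent standard normal variables and $\theta_l$ is a function of $\eta_1,\dots,\eta_{l-1}$. If $\theta\le4t+2$, then $\Pr(\theta+\eta_l<0)\ge p$, so

$$\mathbb E\varphi(\theta+\eta_l)\le(1-p)e^{p/2}\le e^{-p/2}.$$

If $\theta>4t+2$, then $\Pr(\theta+\eta_l\le4t)<1/8$, so

$$\mathbb E\varphi(\theta+\eta_l)\le e^{-p/2}\big(1+(e^p-1)/8\big)\le e^{-p/4}.$$

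Integrating over $\eta_s,\dots,\eta_1$ in this order bounds the expectation in (5) by $e^{-sp/4}$. ∎

## 4 Perturbed programs

In the main theorem only $A_2$, $a$ and $c_1$ are perturbed, and their means are unrestricted.

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $m\ge n$, let $A_1$ be a fixed matrix of rank $n_1$, and let $c_2$ be fixed. Let the entries of $A_2$, $a$ and $c_1$ be independent normal variables with arbitrary means and variance $\sigma^2>0$. Put*

$$L=\log\frac{em}{n_1},\qquad\kappa=\frac{\|A_1\|_F\,\|c_2\|}{\sigma^2n_1^{3/2}},\qquad r=\frac{n_1}{L}\,e^{-C(1+L\kappa^2)},$$

*and assume that*

$$n_2\log(em/n_2)\le r.\tag{6}$$

*Then, with probability at least $1-5e^{-r}$, the data are regular and no basis is critical. In that case* [$\mathcal U$] *holds for every $d$.*

The difficulty is that the bases to be examined and their multipliers depend on the noise in $A_2$. We isolate a part of that noise which acts as a change of variables. It leaves all bases and multipliers unchanged, but it still moves the terms in (4).

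*Proof:* Let $s=\lfloor\gamma n_1/L\rfloor$. The absolute constant $\gamma\le1/18$ is chosen so small that at most $e^{n_1/20}$ subsets of $\{1,\dots,m\}$ have size at most $3s$. This is possible because their number is at most $(em/3s)^{3s}$. By (6) we have $r\ge n_2\ge1$. So, for $C$ large,

$$s\ge\gamma n_1/(2L)\ge n_2.$$

*Step 1: regularity.* Almost surely $A$ has rank $n$, and any $n_2$ rows of $A_2$ are independent. Since $a$ has a density, almost surely no point has $n+1$ active constraints. An edge direction is annihilated by $n-1\ge n_2$ rows of $A$, so its $x$-part is nonzero. As $c_1$ has a density, the data are almost surely regular.

*Step 2: all multipliers are spread.* Let $W\subseteq\mathbb R^{n_1}$ be spanned by the right singular vectors of $A_1$ whose squared singular values are at most $2\|A_1\|_F^2/n_1$. Then $\dim W\ge n_1/2$. Let $P$ be the orthogonal projection onto $W$, and put

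$$f_j=PA_{1j}^T,\qquad\hat c=Pc_1,\qquad\tau=\frac{\sigma\sqrt{n_1/2}}{\|A_1\|_F}.$$

The operator norm of $\tau A_1P$ is at most $\sigma$.

If $|F|\le3s$, the subspace $\langle f_F\rangle$ has codimension at least $n_1/3$ in $W$. By (2) and a union bound, with probability at least $1-e^{-n_1/20}$,

$$\operatorname{dist}(\hat c,\langle f_F\rangle)\ge\sigma\sqrt{n_1}/4\quad\text{for all } |F|\le3s.\tag{7}$$

From now on we fix $a$, and we fix $c_1$ satisfying (7).

Let $Q$ be the orthogonal projection onto $\hat c^\perp$. For $w\ne0$ we have $\|Qw\|/\|w\|=\operatorname{dist}(\hat c,\mathbb Rw)/\|\hat c\|$. Thus Lemma 4 applies with $\alpha=\sigma\sqrt{n_1}/(4\|\hat c\|)$. Every $\lambda$ with $A_1^T\lambda=c_1$ satisfies $\sum_j\lambda_jf_j=\hat c$, and therefore

$$\sum_j|\lambda_j|\operatorname{dist}(f_j,\ \mathbb R\hat c+\langle f_F\rangle)\ge\sigma\sqrt{n_1s}/4\quad\text{for all }|F|\le2s.\tag{8}$$

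*Step 3: few candidates.* Suppose the data are regular. Let $B$ be a feasible basis whose multiplier is negative exactly on $J$. Then $z^B$ is the only maximizer of $c^Tz$ on the face of $Z$ where the rows in $J$ are active. Hence $J$ determines $B$.

If $B$ is critical, the cone defined by (4) is nonzero. It is pointed, because $A_B$ is nonsingular. So $v$ can be taken on an extreme ray, where $n_2-1$ independent rows of $A_2$ vanish.

Accordingly, fix index sets $J$ and $I$ with $|J|\le n_2$ and $|I|=n_2-1$. Let $\lambda$ be the multiplier of the first feasible basis, in a fixed order, whose multiplier is negative exactly on $J$. If the rows $A_{2i}$, $i\in I$, are independent, let $v$ be one of the two unit vectors that they annihilate, selected by a fixed measurable rule and a sign. Let $E(J,I,\pm)$ be the event that $\lambda$ and $v$ exist and satisfy (4).

For regular data, a critical basis makes one of these events occur. By (6), there are at most $2(em/n_2)^{2n_2}\le2e^{2r}$ of them.

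*Step 4: one candidate.* Fix $J$, $I$ and the sign. Let $U$ be the orthogonal complement of $\mathbb R\hat c+\langle f_I\rangle$ in $W$, and let $P_U$ be the orthogonal projection onto $U$. Let $H\in\mathbb R^{n_1\times n_2}$ have independent centered Gaussian columns with covariance $\tau^2P_U$. The columns of $A_1H$ have covariance $\Sigma=\tau^2A_1P_UA_1^T\preceq\sigma^2I_m$. We may thus write

$$A_2=A_2'+A_1H,$$

where $A_2'$ is independent of $H$, has the same mean as $A_2$, and has independent Gaussian columns with covariance $\sigma^2I_m-\Sigma$.

The invertible map $(x,y)\mapsto(x+Hy,y)$ carries $Z$ onto the polyhedron with matrix $[A_1\ A_2']$. It preserves every slack. It also preserves the leader's objective, since $c_1^TH=0$. So the two polyhedra have the same feasible bases and the same multipliers. Moreover, $A_{2i}=A'_{2i}$ for $i\in I$. Consequently $\lambda$ and $v$ are functions of $A_2'$ alone.

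Condition on an $A_2'$ for which both exist. Then $Hv$ is distributed as $\tau P_Uh$ with $h$ standard Gaussian. The terms in (4) become

$$X_j=\lambda_jA'_{2j}v+g_j^Th,\qquad g_j=\tau\lambda_jP_Uf_j.$$

For $|F|<s$,

$$\operatorname{dist}(g_j,\langle g_F\rangle)\ge\tau|\lambda_j|\operatorname{dist}(f_j,\ \mathbb R\hat c+\langle f_{I\cup F}\rangle).$$

Since $|I\cup F|\le2s$, inequality (8) gives the hypothesis of Lemma 5 with $D=\tau\sigma\sqrt{n_1s}/4$. Furthermore,

$$\sum_jX_j=\lambda^TA_2v=c_2^Tv\le tD,\qquad\text{where } t=\frac{\|c_2\|}{D}.$$

Here $t^2=32\kappa^2n_1/s\le64L\kappa^2/\gamma$. We have $\Phi(-\xi)\ge e^{-\xi^2-2}$ for $\xi\ge0$. Lemma 5 therefore gives $\Pr(E(J,I,\pm))\le2e^{-3r}$ when $C$ is large enough.

Altogether the probability of failure is at most $e^{-n_1/20}+4e^{-r}\le5e^{-r}$. Lemma 3 gives the last assertion. ∎

There is no upper bound on $m$ in Theorem 6. For example, when $L\kappa^2\le1$ it allows $n_2$ up to a constant times $n_1/\log^2(em)$. We now specialize it to the model of [14].

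**Corollary 7** *For every $K\ge1$ there is $C_K$ with the following property. Take any data with $n\le m\le Kn$ in which $c_2$ and the rows of $A_1$ have norm at most one. Add independent $N(0,\sigma^2)$ noise to all entries of $A$, $a$ and $c$. Put*

$$\varepsilon=\min\{1,\sigma\sqrt n\},\qquad\delta=\exp(-C_K/\varepsilon^4).$$

*If $n_2\le\delta n$, then with probability at least $1-7e^{-\delta n}$ the perturbed data are regular and* [$\mathcal U$] *holds for every $d$. In particular, for large $n$ the probability is at least $1-7e^{-\sqrt n}$ whenever*

$$n_2\le\sqrt n\quad\text{and}\quad\sigma\ge(2C_K)^{1/4}\,n^{-1/2}(\log n)^{-1/4}.$$

*Proof:* We may assume $\delta\le1/2$, so that $n_1\ge n/2$ and $L\le\log(2eK)$. Condition on the perturbed $A_1$ and $c_2$. Almost surely $A_1$ has rank $n_1$. By (2), outside an event of probability $2e^{-n/2}$,

$$\|A_1\|_F\le\sqrt m\,(1+2\sigma\sqrt n),\qquad\|c_2\|\le1+2\sigma\sqrt n.$$

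Then $\kappa\le26\sqrt K/\varepsilon^2$. Hence $r\ge r_0:=n\exp(-C_K'/\varepsilon^4)$ for some $C_K'\ge1$ depending only on $K$. For $C_K$ large,

$$n_2\log(em/n_2)\le\delta n\log(eK/\delta)\le r_0.$$

Theorem 6 bounds the total probability of failure by $7e^{-r_0}\le7e^{-\delta n}$. Under the last displayed condition of the statement, $\delta\ge n^{-1/2}$ for large $n$. ∎

Suppose that the conclusion of Theorem 6 holds and that $Z$ is nonempty and bounded. A translation puts LBP in the form used in [4], with sign constraints that are never active. Since $Z$ is nondegenerate, Algorithm 2 of [4] ends at a local solution. It therefore returns the global solution from every starting point and for every choice of pivots.

The failure probability is also small enough to pay for complete enumeration.

**Algorithm 1** (for instances in which LR has an optimal solution)

1. Find an optimal solution $z^*$ of LR.
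2. If $S(z^*)\ne\emptyset$, return $z^*$.
3. Otherwise, examine all sets of $n_2$ rows. For each one that defines a vertex $u$ of $S$, maximize $c^Tz$ over $Z(u)$. Return the best point found, or report infeasibility if there is none.

**Corollary 8** *Under the hypotheses of Theorem 6 or of Corollary 7, run Algorithm 1 whenever LR has an optimal solution. Almost surely it solves LBP globally. The expected number of sets examined in Step 3, counted as zero when that step is not reached, is at most $7$.*

*Proof:* Almost surely $A_2$ has rank $n_2$, so correctness follows from the description of the feasible set in Section 2.1. Step 3 is reached only if [$\mathcal U$] fails. In Theorem 6 this has probability at most $5e^{-r}$, and $\binom m{n_2}\le e^r$ by (6). In Corollary 7 the two bounds are $7e^{-r_0}$ and $e^{r_0}$. ∎

**Remark 9** *Theorem 6 does not extend to equilibrium points, which are the local solutions of $\max\{c^Tz:z\in Z,\ u\in S(z)\}$ [4, Remark 6]. Apply the theorem to $-c$, and let $Z$ be nonempty and bounded. Outside the exceptional event, the rows $A_{2j}$ active at the minimizer $z^B$ of $c^Tz$ over $Z$ positively span $\mathbb R^{n_2}$. Then $S(z^B)$ contains a point $u$ with $u_B>0$, and $Z(u')\subseteq\{z^B\}$ for all $u'\in S$ near $u$. So the worst point of $Z$ gives an equilibrium point. The step in [4] that passes from equilibrium points to local solutions is thus essential.*

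### 4.1 An example at the threshold

The next example shows that the order (1) cannot be lowered when $K\ge2$. Let

$$\sigma_0=0.04\,n^{-1/2}(\log n)^{-1/4},\qquad\nu=3\sigma_0\sqrt{\log n}.$$

The leader chooses $x_0$ and $x'=(x_1,\dots,x_{n-2})$, and maximizes $-y$. The follower maximizes the single variable $y$ subject to

$$\pm x_0\pm y\le1,\qquad\pm x_j-\nu y\le2\nu\quad(j=1,\dots,n-2),\tag{9}$$

with all choices of signs. Here $m=2n$ and $n_2=1$, and the normalization of Corollary 7 holds.

**Proposition 10** *Add independent $N(0,\sigma^2)$ noise, $0<\sigma\le\sigma_0$, to all entries of $A$, $a$ and $c$ in this instance. With probability tending to one as $n\to\infty$, the perturbed program has a local solution that is not global.*

*Proof:* Collect the noise in a $(2n+1)\times(n+1)$ matrix $\Gamma$, with one row for each constraint and one for the objective. The last column holds the noise in $a$, and a zero in the objective row. With probability tending to one, every entry of $\Gamma$ is smaller than $\nu$ in absolute value. By (3), with probability tending to one its operator norm is at most $4\varepsilon_0$, where $\varepsilon_0=\sigma_0\sqrt n$. Assume both bounds.

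At a point $z$, the noise adds the entries of $\omega=\Gamma(z,-1)$ to the left-hand sides of (9) and to the objective. For $z\in Z$ it follows that

$$|x_0|+|y|\le1+\|\omega\|,\qquad\|x'\|\le\nu\sqrt n\,(3+\|\omega\|)+\|\omega\|.$$

Since $4\varepsilon_0\nu\sqrt n<0.02$, we get

$$\|\omega\|\le4\varepsilon_0(1+\|z\|)\le8\varepsilon_0(1+\|\omega\|)+0.02\,(3+\|\omega\|).$$

As $\varepsilon_0\to0$, for large $n$ we have $\|\omega\|<0.1$ on $Z$, and $Z$ is bounded.

The only perturbed rows with a positive coefficient of $y$ are the two that come from $\pm x_0+y\le1$. One of them is active at every feasible point of LBP. Hence feasible points with $x_0=0$ have $y>0.9$ and objective value below $-0.8$.

On the other hand, the two points with $x_0=\pm1/2$, $x'=0$ and $y=0$ belong to $Z$. The follower's responses to these leader decisions have $y<0.6$, so their objective values exceed $-0.7$.

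Now maximize the objective over the compact feasible set, first within $x_0\ge0$ and then within $x_0\le0$. Both maximizers have $x_0\neq0$, so they are distinct local solutions. Almost surely the data are regular, so both are vertices, and distinct vertices almost surely have distinct objective values. ∎

## 5 Rotated programs

When $Z$ has few feasible bases, a few leader variables suffice. The proof uses the same two lemmas, with edge directions in place of constraint rows.

**Theorem 11** *There is an absolute constant $C$ with the following property. Let $\{z:\bar Az\le a\}$ be a nonempty polytope in $\mathbb R^n$ with $\beta$ feasible bases, and fix $d$. Let $A=\bar AO$, where $O$ is a uniformly distributed orthogonal matrix, and let $c$ be an independent standard Gaussian vector. If*

$$n_1\ge C\log n\,\log(n\beta),$$

*then with probability at least $1-5\exp(-n_1/(C\log n))$ LBP has exactly one local solution, and it is the optimal solution of LR.*

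*Proof:* The feasible set of LBP is nonempty and compact, so a global solution exists. Almost surely LR has a unique optimal solution. It is therefore enough to bound the probability that some local solution does not solve LR.

*Nondegenerate case.* Assume that each vertex has exactly $n$ active constraints. The data are then almost surely regular. Let $Y=\{0\}\times\mathbb R^{n_2}$. The subspace $OY$ is uniformly distributed. So we may generate, together with $O$ and independently of $c$, an $n_1\times n$ standard Gaussian matrix $G$ with kernel $OY$. Put $Q=GO$, whose kernel is $Y$.

Let $s=\lfloor\gamma n_1/\log n\rfloor$ for a small absolute constant $\gamma$. The vectors $Oe_j$ are the edge directions of the unrotated polytope, so they are not random. We apply (3), with $t=\sqrt{n_1}/4$, to the span of each set of $3s$ edge directions of each feasible basis. Except with probability $2\beta n^{3s}e^{-n_1/32}\le2e^{-n_1/64}$, every $w$ in such a span satisfies

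$$\tfrac12\sqrt{n_1}\,\|w\|\le\|Qw\|\le\tfrac32\sqrt{n_1}\,\|w\|.\tag{10}$$

Fix $O$ and $G$ satisfying (10).

Take a feasible basis $B$ with $S(z^B)\ne\emptyset$ and an index $i\in B$. Consider the linear program

$$\max\{d^Tp_y: A_Bp\le0,\ p-e_i\in Y\},\qquad p=(p_x,p_y).$$

The point $e_i$ is feasible, and the dual feasible set is $S(z^B)$. Choose an optimal primal-dual pair $(p,u)$ without reference to $c$. Write $p=\sum_{j\in B}\pi_je_j$. Then $\pi_j\ge0$ and $u_j\pi_j=0$. Put $v=e_i-p=\sum_j\mu_je_j$, so that $Qv=0$, and put $X_j=\mu_jc^Te_j$.

Suppose that $z^B$ is a local solution and $\lambda_i<0$. By Lemma 1, $\pi_j=0$ whenever $\lambda_j<0$. Hence

$$X_i=-\lambda_i>0,\qquad X_j=\pi_j\lambda_j\ge0\quad(j\ne i).$$

In particular $v\ne0$, so only pairs $(B,i)$ with $v\ne0$ need to be considered.

By Lemma 4 and both inequalities in (10), the vectors $g_j=\mu_je_j$ satisfy the hypothesis of Lemma 5 with $D=\sqrt s\,\|v\|/3$. Also, $\sum_jX_j=c^Tv$ exceeds $3D$ with probability at most $e^{-s/2}$. Lemma 5 with $t=3$ shows that all $X_j$ are nonnegative with probability at most $3e^{-\gamma's}$, for an absolute constant $\gamma'>0$.

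A local solution that does not solve LR has some $\lambda_i<0$. There are at most $n\beta$ pairs $(B,i)$. The total probability of failure is thus at most $2e^{-n_1/64}+3n\beta e^{-\gamma's}$, which gives the claim for $C$ large.

*General case.* Replace $a$ by $a+(\eta,\eta^2,\dots,\eta^m)$. For all small $\eta>0$, the new polytope $Z_\eta\supseteq Z$ is nondegenerate, and each of its feasible bases is feasible for $Z$. So the bound just proved applies to the corresponding program LBP$_\eta$.

Almost surely $c^Tz$ is constant on no edge of $Z$. Any local solution $\bar z$ of LBP is then the unique maximizer over the feasible points of some closed ball $V$ centered at $\bar z$.

The optimal set of a linear program with fixed matrix and objective is Lipschitz continuous, in the Hausdorff metric, over the right-hand sides for which it is nonempty [10]. Applied to the follower's problem at $\bar x$, this gives feasible points of LBP$_\eta$ that converge to $\bar z$ as $\eta\to0$. Conversely, every limit of feasible points of LBP$_\eta$ is feasible for LBP, because $S$ has finitely many vertices and does not depend on $\eta$.

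It follows that the maximizers of LBP$_\eta$ within $V$ converge to $\bar z$. For small $\eta$ they are local solutions of LBP$_\eta$. If $\bar z$ does not solve LR, then for small $\eta$ they do not maximize $c^Tz$ over $Z_\eta$. Thus failure for LBP implies failure for LBP$_{1/k}$ for all large $k$, and Fatou's lemma completes the proof. ∎

For example, an $N\times N$ transportation or assignment polytope has $n=N^2$ variables and is described by $m=N^2+4N$ inequalities. Hence $\beta\le m^{4N}$, however degenerate the polytope is. In the model of Theorem 11, $O(\sqrt n\log^2n)$ leader variables then suffice.

**Remark 12** *The dependence on $\log\beta$ is necessary for* [$\mathcal U$]*, up to logarithmic factors. Take $d\ne0$ and the orthogonal product of $[0,1]^q$ with a simplex, so that $\beta=2^q(n-q+1)$. The optimum of LR has $q$ mutually orthogonal edges. Their images under $z\mapsto(x,d^Ty)$ are, up to an invertible linear map, independent Gaussian vectors in $\mathbb R^{n_1+1}$. By Wendel's theorem [17], they fail to span that space positively with probability $2^{1-q}\sum_{k\le n_1}\binom{q-1}{k}$. If $n_1\le q/3$ and $q\to\infty$, the follower therefore has an improving direction at that vertex with probability tending to one.*

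## 6 Concluding remarks

For regular data, a non-global local solution forces a sum with many terms to have no cancellation. We have shown that randomness rules this out at all candidate vertices at once in two situations. In the first, the follower has few variables and arbitrary data are perturbed. In the second, the polytope has few feasible bases and is randomly rotated, and the leader's objective is Gaussian.

The results have several limits. All constraints belong to the follower, and the zero entries of $A_2$ are perturbed like the others. The theorems concern the perturbed program, whose optimal value can be far from that of the original. For the same reason, dense random test problems in these ranges cannot distinguish a local method from a global one. The constants are large, so no claim is made for the problem sizes tested in [4]. We also do not bound the number of iterations of the algorithm of [4].

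Two quantitative questions remain open. Proposition 10 determines the critical noise over the class $n_2\le\sqrt n$ by means of an example with $n_2=1$. It does not show that the follower's share $\exp(-C_K/\varepsilon^4)$ in Corollary 7 is optimal for fixed $\varepsilon$. We also do not know whether the factor $\log n$ in Theorem 11 is needed.
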